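# Restarts of the Fast Gradient Method by the Norm of the Residual: Sharp Complexity Bounds in the Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fast gradient method with stepsize $1/L$ is applied to a $\mu$-strongly convex function with an $L$-Lipschitz gradient and is restarted whenever the norm of the gradient has dropped by a fixed factor $\theta\in(0,1)$. For large $\kappa=L/\mu$ and $\varepsilon\le\theta$, the worst-case number of iterations needed to reduce this norm by the factor $\varepsilon$ is shown to be of exact order $\kappa^{2/3}(1+\ln(1/\varepsilon)/\ln\kappa)$. The lower bound is attained in the plane. For momentum coefficients equal to $1-r/k$ up to a summable error, the exponent is $(r+3)/(2r+3)$. In the dual of a problem with affine constraints, the gradient is the residual of the current primal point. If the residual of the averaged primal point is instead compared with a geometric sequence of thresholds, every restart occurs within $O(\sqrt\kappa)$ iterations.

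**Keywords:** fast gradient method, restart technique, norm of the gradient, strong convexity, worst-case complexity, primal-dual methods.

## 1. INTRODUCTION

In this paper, we examine restarts in the dual approach of Anikin, Gasnikov, Dvurechensky, Tyurin, and Chernov [1]. There, a strongly convex functional is minimized under affine constraints by applying the fast gradient method (FGM) to the dual problem. Two approximate primal solutions are proposed: the primal point corresponding to the current dual iterate, and a weighted average of all such points. Suppose that the dual function is $\mu$-strongly convex and has an $L$-Lipschitz gradient, but $\mu$ is unknown. It is then natural to restart the FGM whenever the constraint residual has dropped by a fixed factor $\theta$. Does it matter which of the two residuals is monitored?

We show that this choice changes the power of $\kappa=L/\mu$ in the complexity. The first residual is the gradient of the dual function. Restarting by its norm is mentioned in [1, Remark 14] as a practical rule for which an estimate of the optimal order $\sqrt\kappa\ln(1/\varepsilon)$ had not been proved. No such estimate holds. For the stepsize $1/L$, large $\kappa$, and $\varepsilon\le\theta$, reducing the norm of the gradient by the factor $\varepsilon$ takes

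$$\Theta\left(\kappa^{2/3}\left(1+\frac{\ln(1/\varepsilon)}{\ln\kappa}\right)\right)$$

iterations in the worst case. The same is true when the restart thresholds form a prescribed geometric sequence. With such thresholds, the second residual gives the order $\sqrt\kappa\ln(1/\varepsilon)$.

Linear convergence of a restart rule based on the norm of the gradient was proved in [2]. The bound $\min_{k\le N}\|\nabla f(x_k)\|=O(L\|x_0-x_*\|N^{-3/2})$ from [3, 4] implies the complexity $O(\kappa^{2/3}\ln(1/\varepsilon))$, which is the best earlier estimate known to us. The gradient bound is sharp for convex functions in a dimension growing with $N$ [5], but this does not determine what happens under strong convexity or over many restarts. The rule differs from the gradient test of [6], which monitors the sign of an inner product and may never be triggered [7]. Other schemes attain optimal or nearly optimal rates without knowing $\mu$ [8–11].

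In Section 2, we prove the upper bound for a family of momentum coefficients that includes both versions of the FGM in [1]. In Section 3, we construct a function of two variables for which this bound is attained. The averaged residual is treated in Section 4.

## 2. UPPER BOUND FOR RESTARTS BY THE NORM OF THE GRADIENT

Let $f$ be a $\mu$-strongly convex function on $\mathbb R^n$ with an $L$-Lipschitz gradient in the Euclidean norm. Denote its minimizer by $x_*$ and its minimum by $f_*$. The FGM started at $w$ is

$$x_0=y_0=w,\qquad y_{k+1}=x_k-\frac1L\nabla f(x_k),\qquad x_{k+1}=y_{k+1}+\beta_{k+1}(y_{k+1}-y_k).\tag{1}$$

We assume that, for some $r>0$,

$$0\le\beta_k\le1,\qquad \sum_{k\ge1}\delta_k<\infty,\qquad\text{where }\ \delta_k=\left|1-\beta_k-\frac rk\right|.\tag{2}$$

Eliminating the auxiliary sequence from the method of [1] gives (1) with $\beta_k=(t_{k-1}-1)/t_k$. Here $t_k=(k+2)/2$ in the simplified version, and in the basic version

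$$t_0=1,\qquad t_k^2-t_k=t_{k-1}^2,\qquad t_k>0.\tag{3}$$

In case (3), $t_k-t_{k-1}=1/2+O(1/k)$. Thus both versions satisfy (2) with $r=3$.

Fix $\theta\in(0,1)$ and a point $w_0\ne x_*$. Stage $s=0,1,\dots$ runs (1) from $w_s$ until $\|\nabla f(x_k)\|$ first becomes less than or equal to a threshold, and then sets $w_{s+1}=x_k$. We consider two choices of the threshold:

(A) the number $\theta\|\nabla f(w_s)\|$;

(B) the largest of the numbers $\theta^j\|\nabla f(w_0)\|$, $j\ge1$, that is less than $\|\nabla f(w_s)\|$.

The rule in [1, Remark 14] corresponds to (A) with $\theta=1/\sqrt2$. In both cases, the threshold is at least $\theta\|\nabla f(w_s)\|$, and $\|\nabla f(w_s)\|\le\theta^s\|\nabla f(w_0)\|$.

Let $N(\varepsilon)$ be the total number of iterations until a point $x_k$ with $\|\nabla f(x_k)\|\le\varepsilon\|\nabla f(w_0)\|$ is produced. Define

$$p=\frac{2r}3,\qquad a=\frac{r+3}{2r+3}=\frac{p+2}{2p+2}>\frac12 .$$

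The letters $c$ and $C$ denote positive constants that depend only on $\theta$ and the sequence $\{\beta_k\}$. Unless numbered, they may change from line to line. In this section and the next, we normalize so that $L=1$, $x_*=0$, and $f_*=0$.

We first study a single run of (1). Write $g_k=\nabla f(x_k)$ and, for $k\ge1$,

$$v_k=y_k-y_{k-1},\qquad T_k=\tfrac12\|v_k\|^2,\qquad H_k=f(x_{k-1})-\tfrac12\|g_{k-1}\|^2,\qquad E_k=T_k+H_k .$$

Then $E_1=f(w)$, $v_{k+1}=\beta_kv_k-g_k$, and $H_k\ge f(y_k)\ge\frac\mu2\|y_k\|^2$. We use the standard inequality [12, Theorem 2.1.5]

$$f(x)\ge f(x_k)+\langle g_k,x-x_k\rangle+\tfrac12\|\nabla f(x)-g_k\|^2 .$$

At $x=x_{k-1}$ and at $x=0$, it becomes

$$H_{k+1}\le H_k+\langle g_k,v_{k+1}\rangle,\qquad H_{k+1}\le\langle g_k,y_{k+1}\rangle.\tag{4}$$

Since $\beta_k^2T_k=T_{k+1}+\langle g_k,v_{k+1}\rangle+\frac12\|g_k\|^2$, the first inequality in (4) gives

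$$E_{k+1}+\tfrac12\|g_k\|^2\le E_k-(1-\beta_k^2)T_k.\tag{5}$$

In particular, $E_k$ does not increase, and $f(x_k)=H_{k+1}+\frac12\|g_k\|^2\le E_k$. We claim that

$$f(x_k)\le E_k\le\min\left\{1,\ C\left(\frac{\sqrt\kappa}k\right)^p\right\}f(w),\qquad k\ge1.\tag{6}$$

To prove this, set $P_k=\langle y_k,v_k\rangle$ and $Z_k=P_k+H_k-T_k$. We have

$$|P_k|\le2\sqrt{\kappa H_kT_k}\le\sqrt\kappa\,E_k,\qquad |Z_k|\le2\sqrt\kappa\,E_k .$$

By the second inequality in (4),

$$P_{k+1}=\beta_kP_k+\beta_k\langle v_{k+1},v_k\rangle-\langle g_k,y_{k+1}\rangle\le\beta_kP_k+T_k+T_{k+1}-H_{k+1},$$

which can be written as

$$Z_{k+1}\le Z_k+3T_k-E_k-(1-\beta_k)P_k.\tag{7}$$

For $k\ge k_0=\lceil(4p+1)\sqrt\kappa\,\rceil$, put $W_k=E_k+pZ_k/k$. Then

$$|W_k-E_k|\le\frac{2p\sqrt\kappa}{k}E_k\le\frac12E_k .$$

Combining (5) and (7) and using $3p=2r$, we obtain

$$W_{k+1}-W_k\le\left(\frac{2r}{k+1}-(1-\beta_k^2)\right)T_k-\frac{p}{k+1}E_k-\frac{p(1-\beta_k)}{k+1}P_k-\frac{p}{k(k+1)}Z_k .$$

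The coefficient of $T_k$ is $O(\delta_k+k^{-2})$. The second term differs from $-pW_k/k$ by $O(\sqrt\kappa\,k^{-2})E_k$. Because $k\ge\sqrt\kappa$, the last two terms are $O(\delta_k+\sqrt\kappa\,k^{-2})E_k$. Therefore,

$$W_{k+1}\le\exp\left(-\frac pk+C\delta_k+\frac{C\sqrt\kappa}{k^2}\right)W_k .$$

The sum of $\delta_k+\sqrt\kappa\,k^{-2}$ over $k\ge k_0$ is bounded independently of $\kappa$. Hence $E_k\le C(k_0/k)^pE_{k_0}$ for $k\ge k_0$. Together with the monotonicity of $E_k$, this proves (6).

We can now bound the length of a stage. Suppose that it lasts at least $k\ge2$ iterations, so that $\|g_j\|>\theta\|g_0\|$ for $j<k$. Sum (5) from $i=\lfloor k/2\rfloor$ to $k-1$, and use (6) and $f(w)\le\frac\kappa2\|g_0\|^2$. This gives

$$\frac k4\theta^2\|g_0\|^2\le E_i\le C\left(\frac{\sqrt\kappa}k\right)^p\kappa\|g_0\|^2 .$$

Thus $k^{p+1}\le C\kappa^{1+p/2}$, that is,

$$k\le C\kappa^a.\tag{8}$$

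Only a few stages can be this long. Let $S$ be the index of the stage in which the accuracy $\varepsilon\in(0,1)$ is reached. Then $\|\nabla f(w_S)\|>\varepsilon\|\nabla f(w_0)\|$, whence

$$S\le\frac{\ln(1/\varepsilon)}{\ln(1/\theta)},\qquad f(w_S)\ge\frac12\|\nabla f(w_S)\|^2\ge\frac{\varepsilon^2}\kappa f(w_0).\tag{9}$$

Put $a'=(a+1/2)/2$ and call a stage long if it has more than $\kappa^{a'}$ iterations. By (6), $f(w_{s+1})\le f(w_s)$ for every stage, and $f(w_{s+1})\le\kappa^{-c}f(w_s)$ for a long stage when $\kappa$ is large. By (9), the number of long stages preceding stage $S$ is therefore at most $C(1+\ln(1/\varepsilon)/\ln\kappa)$. We apply (8) to these stages and to stage $S$. The remaining stages contain at most $S\kappa^{a'}\le C\kappa^a\ln(1/\varepsilon)/\ln\kappa$ iterations in total. This proves the following result.

**Theorem 1.** *Let* (2) *hold and let $\theta\in(0,1)$. There are constants $C$ and $\kappa_0$, depending only on $\theta$ and $\{\beta_k\}$, with the following property. For every $\mu$-strongly convex function with an $L$-Lipschitz gradient and $\kappa=L/\mu\ge\kappa_0$, method* (1) *with restart rule* (A) *or* (B) *satisfies*

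$$N(\varepsilon)\le C\kappa^{\frac{r+3}{2r+3}}\left(1+\frac{\ln(1/\varepsilon)}{\ln\kappa}\right),\qquad0<\varepsilon<1 .$$

**Remark 1.** The decay exponent $2r/3$ in (6) and the use of an energy with a cross term are known; see [13] for continuous time and [14] for the discrete method. We included a derivation because we need all $r>0$, the explicit dependence on $\kappa$, and a bound on the velocity $v_k$.

**Remark 2.** If $f$ is quadratic, (6) can be applied to each eigencoordinate separately. It gives $\|g_k\|^2\le C(\sqrt\kappa/k)^p\|g_0\|^2$, so every stage has length $O(\sqrt\kappa)$. The slowdown established below therefore cannot be seen on quadratic test problems.

## 3. SHARPNESS OF THE BOUND IN THE TWO-DIMENSIONAL CASE

On a circular cone the norm of the gradient is constant, and a trajectory with nonzero angular momentum approaches the vertex slowly. We use this to produce one long stage. We then nest rescaled copies of the construction so that every stage is long.

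Set $\Gamma=2/(1-\theta)$, so that $\Gamma>\theta(\Gamma+2)$. Call a function $\psi\in C^2(\mathbb R^2)$ admissible if it is supported in the annulus $1/2\le\|x\|\le1$ and $\|\nabla^2\psi\|\le\theta$. Note that then $\|\nabla\psi(x)\|\le\|x\|$. For an admissible $\psi$ and small $\nu>0$, define

$$f_\nu(x)=\nu\|x\|^2+h(\|x\|)+\nu\psi(x),\qquad h(0)=0,\qquad h'(\rho)=\min\{\rho/2,\ \Gamma\nu\}.$$

This function is $\nu$-strongly convex, has a 1-Lipschitz gradient, and attains its minimum value $0$ at the origin. With $e=(1,0)$, we have $f_\nu(e)\le(\Gamma+1)\nu$ and $\|\nabla f_\nu(e)\|=(\Gamma+2)\nu$. Moreover,

$$\|\nabla f_\nu(x)\|\le(\Gamma+3)\nu\ \text{ if }\|x\|\le1,\qquad \|\nabla f_\nu(x)\|\ge\Gamma\nu\ \text{ if }\|x\|\ge2\Gamma\nu.\tag{10}$$

Apply (1) to $f_\nu$, starting at $e$ and making no restarts. The sublevel set $\{f_\nu\le f_\nu(e)\}$ is the unit disk. By (6), all $x_k$ and $y_k$ lie in this disk, and

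$$E_k\le C\nu(k\sqrt\nu)^{-p},\qquad\|x_k-y_k\|\le\|v_k\|\le V\sqrt\nu,\qquad\|x_{k+1}-x_k\|\le3V\sqrt\nu,\tag{11}$$

where $V=\sqrt{2(\Gamma+1)}$. We also need the following consequence of (2): for all sufficiently large $i$ and all $k\ge i$,

$$\prod_{j=i+1}^k\beta_j\ge\frac12\left(\frac ik\right)^r.\tag{12}$$

It follows by summing $\ln\beta_j\ge-r/j-\delta_j-(1-\beta_j)^2$, which holds for large $j$. Throughout the rest of the argument, $\nu$ is sufficiently small.

First, we show that the trajectory leaves a neighborhood of the unit circle and never returns to it. None of the constants in this step depends on $\psi$. Let $m$ be the first index with $\|y_m-e\|\ge1/4$. From (11) and $\frac\nu2\|y_k\|^2\le E_k$, it follows that

$$c\nu^{-1/2}\le m\le C\nu^{-1/2},\qquad\|x_k-e\|\le\tfrac12\quad\text{for }k\le m.\tag{13}$$

Put $l=\lfloor1/(8V\sqrt\nu)\rfloor$. Then $l<m$ and $\sum_{j=l+1}^m\|v_j\|\ge1/8$. The Cauchy–Schwarz inequality gives $\sum_{j=l+1}^mT_j\ge1/(128m)$. Since $1-\beta_j^2\ge r/m-\delta_j$ for $j\le m$, inequality (5) yields

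$$E_1-E_{m+1}\ge\frac r{128m^2}-(\Gamma+1)\nu\sum_{j>l}\delta_j\ge c\nu .$$

Thus $f_\nu(x_k)\le f_\nu(e)-c\nu$ for $k>m$. The function $f_\nu$ equals $f_\nu(e)$ on the unit circle and is $(\Gamma+3)\nu$-Lipschitz in the disk. Hence there is a constant $d\in(0,1/8]$, independent of $\psi$ and $\nu$, such that

$$\|x_k\|\le1-4d\qquad\text{for all }k>m.\tag{14}$$

Second, we choose $\psi$ so that the trajectory acquires angular momentum. In polar coordinates $(\rho,\varphi)$, let

$$\psi=-\sigma\chi(\rho)\sin\varphi .$$

Here $\chi\ge0$ is smooth, is supported in $[1-4d,1]$, and equals $1$ on $[1-3d,1-d]$. The constant $\sigma>0$ is small enough for $\psi$ to be admissible. From now on, $\psi$ is fixed.

Let $x\wedge y$ denote the determinant of two plane vectors, and define

$$J_k=y_{k-1}\wedge y_k=y_k\wedge v_k=x_k\wedge v_k .$$

The gradient step has the form

$$y_{k+1}=(1-\gamma_k)x_k-\nu\nabla\psi(x_k),\qquad\gamma_k=2\nu+\min\left\{\frac12,\frac{\Gamma\nu}{\|x_k\|}\right\}\in(0,1).$$

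Consequently, $J_1=0$ and

$$J_{k+1}=(1-\gamma_k)\beta_kJ_k-\nu\,y_k\wedge\nabla\psi(x_k).\tag{15}$$

Let $\varphi_k$ be the polar angle of $x_k$. By (11) and the identity $x\wedge\nabla\psi(x)=\partial\psi/\partial\varphi$, for $k\le m$ we have

$$-\nu\,y_k\wedge\nabla\psi(x_k)\ge\nu\sigma\chi(\|x_k\|)\cos\varphi_k-V\nu^{3/2}.$$

For these $k$, (13) gives $\cos\varphi_k\ge1/2$ and $\gamma_k\le C\nu$. Solving recurrence (15), we get

$$J_{m+1}\ge\frac{\nu\sigma}2\sum_{k=1}^m\chi(\|x_k\|)\prod_{j=k+1}^m(1-\gamma_j)\beta_j-mV\nu^{3/2}.$$

As $k$ runs from $0$ to $m+1$, the number $\|x_k\|$ passes from $1$ to at most $1-4d$ in steps of size at most $3V\sqrt\nu$. Therefore, $\|x_k\|\in[1-3d,1-d]$ for at least $c\nu^{-1/2}$ indices $k\le m$. Each of these indices is at least $d/(3V\sqrt\nu)$, so the corresponding product is bounded below by a positive constant, by (12) and (13). Since $mV\nu^{3/2}=O(\nu)$, we conclude that

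$$J_{m+1}\ge c\sqrt\nu.\tag{16}$$

Third, we show that this angular momentum keeps the trajectory away from the origin. Let $K=\lfloor\xi\nu^{-a}\rfloor$, where the constant $\xi>0$ is chosen below. We claim that

$$\|x_k\|\ge c_1(k\sqrt\nu)^{-p},\qquad m<k\le K.\tag{17}$$

By (14), the last term in (15) vanishes for $k>m$. Suppose that $\sum_{m<j<k}\gamma_j\le1/2$, which is true for $k=m+1$. Then (12), (13), (15), and (16) give $J_k\ge c\sqrt\nu(k\sqrt\nu)^{-r}$. On the other hand, by (11),

$$J_k\le\|x_k\|\,\|v_k\|\le C\|x_k\|\sqrt\nu(k\sqrt\nu)^{-p/2}.$$

Since $r-p/2=p$, this proves (17) for this $k$, with $c_1$ independent of $\xi$. If (17) holds up to an index $k\le K$, then

$$\sum_{m<j\le k}\gamma_j\le\sum_{m<j\le k}\frac{(\Gamma+2)\nu}{\|x_j\|}\le\frac{\Gamma+2}{c_1}K^{p+1}\nu^{1+p/2}\le\frac{\Gamma+2}{c_1}\xi^{p+1}.$$

Fix $\xi$ so small that the last expression is at most $1/2$ and $\xi^{-p-1}\ge3\Gamma+3$. Then (17) follows by induction.

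Fourth, we find a step at which the trajectory comes closer to the origin than ever before, by a definite margin. Put

$$\omega=(K\sqrt\nu)^{-p},\qquad\rho_k=\min_{j\le k}\|x_j\| .$$

As $\nu\to0$, we have $K\sqrt\nu\to\infty$ and $\omega\to0$. By the choice of $\xi$,

$$\omega/K\ge\xi^{-p-1}\nu\ge(3\Gamma+3)\nu .$$

Since $f_\nu(x)\ge h(\|x\|)\ge\Gamma\nu(\|x\|-\Gamma\nu)$, estimate (11) gives $\rho_K\le\Gamma\nu+C\omega\le C_1\omega$. Choose a constant $\Lambda>1$ with $c_1\Lambda^p\ge C_1+1$, and set $K'=\lfloor K/\Lambda\rfloor$. By (13) and (17), $\rho_{K'}\ge(C_1+1)\omega$. Hence there is an index $k=k(\nu)\in(K',K]$ with $\rho_{k-1}-\rho_k\ge\omega/K$.

Write $\lambda(\nu)=\|x_{k(\nu)}\|=\rho_{k(\nu)}$. By (17), $\lambda(\nu)\ge c_1\omega\ge c\nu^{p/(2p+2)}$. By (11) and strong convexity, $\lambda(\nu)\to0$ as $\nu\to0$. To summarize, for all sufficiently small $\nu$,

$$\begin{gathered}k(\nu)\ge c\nu^{-a},\qquad\sqrt\nu\le\lambda(\nu)=o(1),\\ \lambda(\nu)+(3\Gamma+3)\nu\le\|x_j\|\le1\qquad\text{for }j<k(\nu).\end{gathered}\tag{18}$$

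It remains to join the copies. The margin in (18) leaves room to lower the slope of the cone without affecting any earlier iterate. Let $\mu=1/\kappa$ be small, and set $w_0=e$ and $\nu_0=\mu$. Suppose that $w_s=R_sU_se$ and $\nu_s\in[\mu,\mu/\theta]$ have been defined, where $R_s>0$ and $U_s$ is a rotation. For the function

$$f^{(s)}(x)=R_s^2f_{\nu_s}(U_s^{-1}x/R_s),$$

the trajectory of (1) starting at $w_s$ is a rotated and rescaled copy of the one just studied. Let $w_{s+1}$ be its point $x_{k(\nu_s)}$, so that $R_{s+1}=\lambda(\nu_s)R_s$. Choose $\nu_{s+1}\in[\mu,\mu/\theta]$ so that $\nu_{s+1}R_{s+1}/\mu$ is an integer power of $\theta$.

Put $R_s'=(\lambda(\nu_s)+2\Gamma\nu_s)R_s$. Define a function $\zeta$ with $\zeta(0)=0$ by

$$\zeta'(\rho)=\nu_s(2\rho+\Gamma R_s),\qquad R_s'\le\rho\le R_s.\tag{19}$$

For $s=0$, formula (19) is also used when $\rho>1$. On each remaining interval $[R_{s+1},R_s']$, we interpolate $\zeta'$ linearly. This interval has length $2\Gamma\nu_sR_s$, and the increment of $\zeta'$ over it is

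$$\nu_s(2R_s'+\Gamma R_s)-(\Gamma+2)\nu_{s+1}R_{s+1}=\Gamma\nu_sR_s(1+o(1))$$

as $\mu\to0$, uniformly in $s$. Thus, for small $\mu$, all slopes of $\zeta'$ lie in $[2\mu,3/4]$, and $\zeta'(0+)=0$. The functions $\zeta(\rho)-\mu\rho^2$ and $\frac38\rho^2-\zeta(\rho)$ are therefore convex and nondecreasing. It follows that $\zeta(\|x\|)$ is $2\mu$-strongly convex and has a $3/4$-Lipschitz gradient.

Now define

$$f(x)=\zeta(\|x\|)+\sum_{s\ge0}\nu_sR_s^2\,\psi(U_s^{-1}x/R_s).\tag{20}$$

The terms of the sum have disjoint supports and Hessians of norm at most $\nu_s\theta\le\mu$. The sum is twice continuously differentiable away from the origin, and its gradient is $O(\|x\|)$ near the origin. Hence this gradient is $\mu$-Lipschitz on the whole plane. Consequently, $f$ is $\mu$-strongly convex, has a 1-Lipschitz gradient, and is minimized at the origin.

On the annulus $R_s'\le\|x\|\le R_s$, we have $\nabla f=\nabla f^{(s)}$. By (18), a run of (1) for $f$ starting at $w_s$ coincides with the run for $f^{(s)}$ up to and including the point $w_{s+1}$. By (10), for $j<k(\nu_s)$,

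$$\|\nabla f(x_j)\|\ge\Gamma\nu_sR_s>\theta(\Gamma+2)\nu_sR_s=\theta\|\nabla f(w_s)\|.\tag{21}$$

At the last point, for small $\mu$,

$$\frac{\|\nabla f(w_{s+1})\|}{\|\nabla f(w_s)\|}=\frac{\nu_{s+1}}{\nu_s}\lambda(\nu_s)\le\theta .$$

Thus, under rule (A), stage $s$ starts at $w_s$ and lasts exactly $k(\nu_s)\ge c\kappa^a$ iterations. Each ratio $\|\nabla f(w_s)\|/\|\nabla f(w_0)\|=\nu_sR_s/\mu$ is an integer power of $\theta$, so rule (B) produces the same iterates.

Finally, this ratio is at least $R_s\ge\kappa^{-s/2}$. By (21), the accuracy $\varepsilon$ is not reached before the end of stage $s$ if $\theta\kappa^{-s/2}\ge\varepsilon$. For $\varepsilon\le\theta$, at least

$$1+\left\lfloor\frac{2\ln(\theta/\varepsilon)}{\ln\kappa}\right\rfloor\ge c\left(1+\frac{\ln(1/\varepsilon)}{\ln\kappa}\right)$$

full stages are therefore required. We have proved the matching lower bound.

**Theorem 2.** *Let* (2) *hold and let $\theta\in(0,1)$. There are constants $c>0$ and $\kappa_0$, depending only on $\theta$ and $\{\beta_k\}$, with the following property. For each $\kappa\ge\kappa_0$, there exist a $(1/\kappa)$-strongly convex function on $\mathbb R^2$ with a* 1*-Lipschitz gradient and a starting point such that every stage of method* (1)*, under rule* (A) *or* (B)*, has at least $c\kappa^{(r+3)/(2r+3)}$ iterations, and*

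$$N(\varepsilon)\ge c\,\kappa^{\frac{r+3}{2r+3}}\left(1+\frac{\ln(1/\varepsilon)}{\ln\kappa}\right)\qquad\text{for all }0<\varepsilon\le\theta .$$

**Remark 3.** For $r=3$, the exponent is $2/3$. It exceeds $1/2$ for every $r>0$, so no fixed choice of $r$ and $\theta$ restores the optimal order.

**Remark 4.** The slowdown also appears when accuracy is measured by function values. In stage $s$ for function (20), we have $\|x_k\|\ge\kappa^{-(s+1)/2}$ and hence $f(x_k)\ge\kappa^{-s-2}f(w_0)$. Conversely, for any function in our class, reducing the norm of the gradient by the factor $\sqrt{\varepsilon/\kappa}$ reduces $f-f_*$ by the factor $\varepsilon$. Thus, for large $\kappa$ and $\varepsilon\le\kappa^{-4}$, the worst-case number of iterations needed to obtain $f(x_k)-f_*\le\varepsilon(f(w_0)-f_*)$ is of exact order $\kappa^a\ln(1/\varepsilon)/\ln\kappa$.

**Remark 5.** Under rule (A), one may restart from $y_{k+1}$ instead of $x_k$, testing the gradient at either of these points. Both theorems remain valid. For the upper bound, use $f(y_{k+1})\le f(x_k)$ and $\|\nabla f(y_{k+1})\|\le\|\nabla f(x_k)\|$. For the lower bound, take $\nu_s=\mu$ for all $s$ and, with $k=k(\mu)$, define

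$$w_{s+1}=\frac{1-2\mu}{1+\Gamma\mu}\,x_k,\qquad R_{s+1}=\|w_{s+1}\| .$$

Use (19) with index $s+1$ up to the radius $\|x_k\|=\lambda(\mu)R_s$, and interpolate from there to $R_s'$. Then $y_{k+1}=w_{s+1}$. By (10) and (18), the points $y_1,\dots,y_k$ lie in the annulus $R_s'\le\|x\|\le R_s$, so they do not trigger a restart.

**Remark 6.** The extremal role of the function $|x|$ for the continuous model of the FGM with $r\le3$ was observed in [15]. A radial potential with a nonradial perturbation that creates angular momentum was used in [16] to obtain a trajectory of infinite length in continuous time. The exponent in Theorem 2 comes from the factor $1-\gamma_k$ in (15), which is absent from the continuous model and limits how long the angular momentum survives.

## 4. APPLICATION TO STRONGLY CONVEX PROBLEMS WITH AFFINE CONSTRAINTS

As in [1], consider the problem

$$\Phi(u)\to\min_{Au=b,\ u\in Q},\tag{22}$$

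where $Q$ is a closed convex subset of a finite-dimensional space, and $\Phi$ is continuous and 1-strongly convex on $Q$ in a norm $\|\cdot\|_E$. The dual function is

$$f(x)=\max_{u\in Q}\{\langle x,b-Au\rangle-\Phi(u)\}.\tag{23}$$

If $u(x)$ is the maximizer in (23), then $\nabla f(x)=b-Au(x)$. This gradient is Lipschitz continuous with constant $L=\max_{\|u\|_E\le1}\|Au\|^2$.

Rules (A) and (B) thus monitor the residual of $u(x_k)$. Theorem 2 applies to this setting, because function (20) has the form (23) with $Q=\mathbb R^2$, $A=-I$, $b=0$, and $\Phi$ equal to its convex conjugate. We now show that the averaged primal point behaves differently.

Assume that the set $X_*$ of minimizers of $f$ is nonempty and does not contain $0$. Fix $x_*\in X_*$ and put $R=\|x_*\|$. The point $u(x_*)$ is feasible, so the optimal value of (22) is $\Phi_*=-f_*$. In place of strong convexity of $f$, it suffices to assume that, for some $q\ge2$ and $\mu>0$,

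$$f(x)-f_*\ge\frac\mu2\operatorname{dist}(x,X_*)^q\qquad\text{whenever }\|x-x_*\|\le R.\tag{24}$$

We use the FGM with coefficients (3). Set $\alpha_i=t_i/L$ and

$$B_k=\sum_{i<k}\alpha_i=\frac{t_{k-1}^2}L\ge\frac{(k+1)^2}{4L}.$$

For a convex function with an $L$-Lipschitz gradient, a run started at $w$ satisfies $\|y_k-x_*\|\le\|w-x_*\|$ and, for every $x$,

$$B_kf(y_k)\le\sum_{i<k}\alpha_i\{f(x_i)+\langle\nabla f(x_i),x-x_i\rangle\}+\tfrac12\|x-w\|^2\tag{25}$$

(see [1, formulas (7), (8)]). Define the averaged primal point and its residual by

$$\bar u_k=\frac1{B_k}\sum_{i<k}\alpha_iu(x_i),\qquad\bar g_k=b-A\bar u_k .$$

Let $w_0=0$ and $\eta_s=\theta^s\|\nabla f(0)\|$. Consider the following rule, which uses neither $\mu$, $q$, nor $R$:

(C) stage $s$ runs the FGM from $w_s$ until the first $k\ge1$ with $\|\bar g_k\|\le\eta_{s+1}$, and then sets $w_{s+1}=y_k$.

The expression in braces in (25) equals $\langle x,b-Au(x_i)\rangle-\Phi(u(x_i))$. Using the convexity of $\Phi$ and substituting $x=w_s-B_k\bar g_k$, we find that, during stage $s$,

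$$f(y_k)+\Phi(\bar u_k)+\frac{B_k}2\|\bar g_k\|^2\le\langle w_s,\bar g_k\rangle.\tag{26}$$

By (23), every $x\in X_*$ satisfies

$$f_*+\Phi(\bar u_k)\ge\langle x,\bar g_k\rangle.\tag{27}$$

All the points $w_s$ lie in the ball $\|x-x_*\|\le R$, so $\|w_s\|\le2R$. Hence (26) and (27) imply $|\Phi(\bar u_k)-\Phi_*|\le2R\|\bar g_k\|$.

Let $D_s=\operatorname{dist}(w_s,X_*)$. Subtracting (27), written at the point of $X_*$ nearest to $w_s$, from (26) gives

$$f(y_k)-f_*+\frac{B_k}2\|\bar g_k\|^2\le D_s\|\bar g_k\| .$$

Together with (24), this yields

$$\|\bar g_k\|\le\frac{8LD_s}{(k+1)^2},\qquad D_{s+1}^q\le\frac2\mu\eta_{s+1}D_s.\tag{28}$$

We claim that $D_s\le\bar D_s$, where $\bar D_s=(2\eta_s/(\theta\mu))^{1/(q-1)}$. For $s=0$, this follows from $\frac\mu2D_0^q\le f(0)-f_*\le\eta_0D_0$. If it holds for $s$, then (28) gives

$$D_{s+1}^q\le\frac2\mu\eta_{s+1}\bar D_s=\theta^{1-1/(q-1)}\bar D_{s+1}^q\le\bar D_{s+1}^q,$$

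which proves the claim.

The numbers $8L\bar D_s/\eta_{s+1}$ do not decrease with $s$, and they exceed $1$ because $\eta_0\le LD_0$. By the first inequality in (28), stage $s$ therefore has at most $(8L\bar D_s/\eta_{s+1})^{1/2}$ iterations. Substituting the value of $\bar D_s$, we arrive at the final result.

**Theorem 3.** *Suppose that the dual function* (23) *has a minimizer $x_*$, satisfies* (24)*, and is not minimized at $0$. Apply the FGM with coefficients* (3) *and restart rule* (C)*. Then stage $s$ takes at most*

$$\frac4\theta\left(L\,\mu^{-\frac1{q-1}}\,\eta_{s+1}^{-\frac{q-2}{q-1}}\right)^{1/2}$$

*iterations and ends with a point $\bar u\in Q$ such that*

$$\|A\bar u-b\|\le\eta_{s+1},\qquad|\Phi(\bar u)-\Phi_*|\le2R\,\eta_{s+1}.$$

*In particular, if $f$ is $\mu$-strongly convex, then the initial residual is reduced by the factor $\varepsilon\in(0,1)$ after at most*

$$\frac4\theta\sqrt\kappa\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/\theta)}\right\rceil$$

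*iterations.*

**Remark 7.** Attaining the order $\sqrt\kappa\ln(1/\varepsilon)$ without knowing $\mu$ is not itself new. The closest scheme is that of Hinder and Lubin [9], which monitors the distance traveled during a stage divided by a quantity of order $k^2$. Our test has the same form, since $B_k\|\bar g_k\|$ is the distance of the auxiliary FGM sequence of [1] from its starting point. The purpose of Theorem 3 is the comparison with Theorem 2: rules (B) and (C) restart the same method with thresholds from the same sequence, and only the averaged residual gives the exponent $1/2$.

**Remark 8.** For $q>2$, the bounds on the stage lengths in Theorem 3 form an increasing geometric progression. Their sum is bounded by the last term times a constant depending only on $q$ and $\theta$, so no logarithmic factor appears. A different parameter-free scheme without logarithmic overhead in sublinear regimes is given in [11].
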